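# ON SEGMENTED MULTIVARIATE REGRESSION WHEN THE REGRESSION IS SMOOTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** A segmented linear model is often fitted as an approximation to a regression function that has no true thresholds. We find the limiting distributions of the number of segments and of the thresholds selected in that situation by the criterion of Liu, Wu and Zidek. Both are normal. If the slopes of the other covariates vary with the partitioning variable, the number of segments fluctuates on the scale $n^{1/6+o(1)}$ and an interior threshold on the scale $n^{-1/6+o(1)}$. If only the intercept is curved, as when a broken line is fitted to a convex function, the scales are $n^{1/10+o(1)}$ and $n^{-1/10+o(1)}$. We assume i.i.d. bounded covariates, a nowhere vanishing rate of change of the slopes (respectively, curvature), a regular error density with an exponential moment, and a penalty $(\ln n)^{2+\delta_0}$ with $0<\delta_0<2$. The upper bound on the number of segments grows with $n$. The proof shows that rare patterns in the noise fix a threshold almost exactly, whatever the other data may be.

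*Key words and phrases:* Asymptotic normality, misspecification, modified Schwarz criterion, number of thresholds, renewal, segmented regression.

## 1. Introduction

A regression function that no single linear model describes may still be nearly linear over each of several ranges of one covariate. Liu, Wu and Zidek (1997), hereafter LWZ, motivate segmented regression in this way: each piece stands for a different Taylor expansion of one underlying function. Their theorems, however, assume that the function is exactly segmented. They close by noting that they lack asymptotic distributions for the thresholds and for the estimated number of subdomains.

Exactly segmented models are now well understood. With a fixed number of true thresholds, a consistent estimate of that number has a degenerate limit. Limit laws for the thresholds appear in Yao and Au (1989), Chan (1993), Bai and Perron (1998) and Hansen (2000).

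Less is known when the model is an approximation. For a single split fitted to a smooth curve, Bühlmann and Yu (2002) and Banerjee and McKeague (2007) obtain a non-normal limit at the rate $n^{-1/3}$. For step functions with a data-chosen number of pieces, Boysen, Kempe, Liebscher, Munk and Wittich (2009) give rates of convergence of the fitted function. Without noise, the asymptotically best spacing of many thresholds is classical (see McClure (1975)). We know of no published limit law for the number of pieces selected when the regression is smooth.

This paper supplies that law, and the law of the thresholds, for the LWZ estimator itself. The model is

$$Y=f(x_1,\ldots,x_p)+\epsilon, \tag{1.1}$$

with random covariates and possibly non-Gaussian errors. Under the smoothness and nondegeneracy conditions of Section 4, both limits are normal. The thresholds fluctuate on the scale $n^{-1/6+o(1)}$ or $n^{-1/10+o(1)}$, which is far larger than the distance between neighbouring thresholds.

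The difficulty is that the fitted thresholds interact like the links of an elastic chain. Moving one may move all the others, and this prevents the usual local expansion. Otto, Palmieri and Wagner (2025) study a related chain in a Brownian potential. We show that certain patterns in the noise force every nearly optimal segmentation through essentially one point. The patterns have probability $n^{-o(1)}$, so they occur often enough to cut the problem into many nearly independent parts.

Several of the tools have precedents. Rare favourable stretches of noise are used to bring minimizing paths together in random Lagrangian systems (E, Khanin, Mazel and Sinai (2000), Boritchev and Khanin (2013)), and the term "calibrated" comes from Lagrangian dynamics. Lemma 5.5 is a discrete hole-filling argument. Lemmas 5.4 and 5.7 are in the spirit of the isolation lemmas of Beier and Vöcking (2006).

Section 2 describes the estimator and Section 3 gives examples. The results are stated in Section 4 and proved in Section 5.

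## 2. The Estimation Procedure

We observe $n$ i.i.d. copies of $(\mathbf x,Y)$ from (1.1). The partitioning variable $u=x_d$ takes values in $[0,1]$. Let $\mathbf w$ consist of the constant 1 and the other $p-1\ge0$ covariates.

For an interval $I$, let $S(I)$ be the residual sum of squares from regressing $Y$ on $(\mathbf w,u)$ among the observations in $I$. For a partition $P$, put $S(P)=\sum_{I\in P}S(I)$. Let $S_l$ be the least value of $S(P)$ over partitions with $l$ thresholds. The LWZ criterion is

$$MIC(l)=\ln\frac{S_l}{n-p^*}+p^*\frac{c_0(\ln n)^{2+\delta_0}}{n},\qquad p^*=(l+1)p+l, \tag{2.1}$$

where $c_0>0$. Let $\hat l$ be any minimizer over $l\le L$. Let $\hat P$ be any partition attaining $S_{\hat l}$, with thresholds $\hat\tau_1<\cdots<\hat\tau_{\hat l}$. Write $\hat K(x)$ for the number of thresholds not exceeding $x$.

Let $q$ be the density of $u$, and put

$$M(u)=E(\mathbf w\mathbf w'\mid u),\qquad \beta(u)=M(u)^{-1}E(\mathbf wY\mid u),\qquad e=Y-\mathbf w'\beta(u).$$

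Then $E(\mathbf we\mid u)=0$. We do not assume that $f$ is linear in $\mathbf w$; any nonlinearity is part of $e$. With $\sigma^2=Ee^2$, the effective price of a threshold is

$$\gamma=(p+1)\sigma^2\{1+c_0(\ln n)^{2+\delta_0}\}.$$

We treat two cases, indexed by the order $\nu$ of the first Taylor term that a linear piece cannot absorb. Dots denote derivatives in $u$.

* **Case $\nu=1$ (varying slopes).** Here $p\ge2$ and $\dot\beta$ is Lipschitz. Put $\xi=\mathbf w'\dot\beta(u)-E(\mathbf w'\dot\beta(u)\mid u)$.
* **Case $\nu=2$ (curved intercept).** All coordinates of $\beta$ except the intercept $\beta_0$ are constant, which is automatic if $p=1$, and $\ddot\beta_0$ is Lipschitz. Put $\xi=\ddot\beta_0(u)/2$.

In both cases let $\kappa(u)=E(\xi^2\mid u)$. With $b_1=24$ and $b_2=180$, define

$$\lambda(x)=\int_0^x\Big(\frac{4nq(u)\kappa(u)}{b_\nu\gamma}\Big)^{1/(2\nu+1)}du. \tag{2.2}$$

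On the scale $\lambda$, the pieces that best balance approximation error against the penalty have unit length.

## 3. Examples

Let $u=x_1$ and $x_2$ be independent and uniform on $[0,1]$. Let the errors be normal, logistic or double exponential. The values $c_0=0.299$ and $\delta_0=0.1$ recommended by LWZ are covered by our results.

(a) If $f=x_1x_2$, then $\nu=1$, $\kappa=1/12$ and $\lambda(1)=(n/72\gamma)^{1/3}$.

(b) If $f=\exp(x_1x_2)$, the regression is nonlinear in both covariates. The slope on $x_2$ has derivative $12\,\mathrm{Cov}(x_2,x_2e^{ux_2})>0$, so again $\nu=1$.

(c) If $f=\alpha_0+\alpha_1x_1+\alpha_2x_1^2+\alpha_3x_2$ with $\alpha_2\ne0$, then $\nu=2$ and $\lambda(1)=(n\alpha_2^2/45\gamma)^{1/5}$. This is the form of the smooth model that LWZ compare with a segmented one for their automobile data.

(d) If $p=1$ and $\ddot f$ is Lipschitz and never zero, then $\nu=2$. This is the classical broken line fit, with no continuity constraint.

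## 4. Asymptotic Properties of the Estimates

**Assumption 4.1.** The covariates and $f$ are bounded. The density $q$ is positive and Lipschitz on $[0,1]$. The matrix $M(u)$ is positive definite and Lipschitz on $[0,1]$.

**Assumption 4.2.** One of the two cases of Section 2 holds, and $\kappa>0$ on $[0,1]$.

For $\nu=1$ this says that the vector of slopes has a nonzero derivative everywhere.

**Assumption 4.3.** The error $\epsilon$ is independent of $\mathbf x$, has mean zero, and satisfies $Ee^{t|\epsilon|}<\infty$ for some $t>0$. It has a positive density $f_\epsilon$ with
$$|\ln f_\epsilon(y+\delta)-\ln f_\epsilon(y)|\le C|\delta|(1+|y|)\quad\text{for all } y \text{ and } |\delta|\le1.$$

**Assumption 4.4.** In (2.1), $0<\delta_0<2$ and $n^{1/3}\le L\le n^{1/2}$.

**Theorem 4.1.** *Under Assumptions 4.1–4.4 there are constants $\mu_n\sim\lambda(1)$ and $s_n=n^{1/(4\nu+2)+o(1)}$ such that*

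$$(\hat l-\mu_n)/s_n\xrightarrow{d}N(0,1).$$

*The numbers of thresholds in finitely many fixed disjoint intervals of positive length, each centred and divided by a constant of the form $n^{1/(4\nu+2)+o(1)}$, converge jointly to independent standard normal variables.*

**Theorem 4.2.** *Let Assumptions 4.1–4.4 hold, and put $\hat\tau_0=0$ and $\hat\tau_{\hat l+1}=1$. Then*

$$\max_j|\lambda(\hat\tau_j)-\lambda(\hat\tau_{j-1})-1|\xrightarrow{p}0.$$

*Let $0<\tau<1$, and let $j_n$ be integers with $j_n\sim\lambda(\tau)$. There are constants $\tau_n\to\tau$ and $a_n=n^{-1/(4\nu+2)+o(1)}$ such that*

$$(\hat\tau_{j_n}-\tau_n)/a_n\xrightarrow{d}N(0,1).$$

**Remark.** The fitted partition is locally regular, but small errors of spacing accumulate like a random walk. In particular $\max_jP(\hat l=j)\to0$, so two independent samples select different numbers of pieces with probability tending to 1. For any $\varepsilon>0$, an interval of length $n^{-1/(4\nu+2)-\varepsilon}$ around $\hat\tau_{j_n}$ covers any given nonrandom target with probability tending to 0.

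## 5. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that depend neither on $n$ nor on location. Put

$$h=1/\lambda(1),\quad m=nh,\quad \eta=\gamma^{-1/2},\quad \Lambda=\ln\ln n,\quad A=\Lambda^2,$$
$$r=\gamma^{-20},\quad r_0=\gamma^{-8},\quad r_1=h^{1.2}.$$

Then $h=n^{-1/(2\nu+1)+o(1)}$, $mh^{2\nu}\asymp\gamma$, $\ln n=o(\sqrt\gamma)$ and $\ln\gamma\asymp\Lambda$.

Positions are now measured on the scale $y=\lambda(u)$. An interval $I=(a,b]$ has length $|I|$ and midpoint $c_I$, and $\sum_I$ runs over the observations in it. The end points of the pieces of a partition are its *knots*.

Extend the observations to an infinite i.i.d. sequence and keep the first $N$, where $N$ is an independent Poisson variable with mean $n$. This *Poisson sample* is independent over disjoint intervals. All quantities refer to it unless we mention the actual sample.

For a function $v$ of $\mathbf x$, write $\|v\|^2=nEv^2$. Define

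$$\rho=2\eta\,\dot\lambda(u)^{-\nu}\xi,\qquad W(y)=\sum_{(0,y]}\rho e.$$

By (2.2), $|\rho|\le Cm^{-1/2}$ and $\|\rho\mathbf 1_I\|^2=b_\nu|I|$. Put

$$\chi_I(y)=\begin{cases}y-c_I,&\nu=1,\\ (y-c_I)^2-|I|^2/12,&\nu=2,\end{cases}\qquad \zeta_I=\tfrac12\sqrt\gamma\,\chi_I\rho .$$

With $\mathbf z_I=(\mathbf w',y-c_I)'$, put

$$\mathbf s_I=\sum_I\mathbf z_Ie,\qquad \Sigma_I=nE(\mathbf z_I\mathbf z_I'\mathbf 1_I),\qquad Q(I)=\mathbf s_I'\Sigma_I^{-1}\mathbf s_I.$$

When $\nu=2$ we need one more process. Centre and standardize the nonconstant part of $\mathbf w$ given $u$, multiply it by $(\dot\lambda/nq)^{1/2}$, and call the result $\boldsymbol\rho_1$. Put $\mathbf W_1(y)=\sum_{(0,y]}\boldsymbol\rho_1e$. These objects are absent if $p=1$.

Finally, define

$$H(I)=\gamma^{-1}\Big(S(I)-\sum_Ie^2\Big)+1-\Big(1+\frac1{2\nu}\Big)|I|,\qquad V(x)=1+\frac{x^{2\nu+1}}{2\nu}-\Big(1+\frac1{2\nu}\Big)x,$$

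and $H(P)=\sum_{I\in P}H(I)$. Among partitions of a given interval, minimizing $H$ is the same as minimizing $S$ plus $\gamma$ times the number of pieces. On $[0,5]$ we have $V(x)\asymp(x-1)^2$.

An interval is *admissible* if its length lies in $[1/2,2]$, and a partition is admissible if all its pieces are. A partition is *stable* if both of the following hold:

* all its pieces have lengths in $[2/3,3/2]$;
* replacing the part between two of its knots, at most $h^{-0.01}$ apart, by an admissible partition never lowers $H$ by more than $h^{0.65}$.

**Lemma 5.1.** *For either sample there is an event $\mathcal G$, of probability at least $1-n^{-20}$, on which the following hold uniformly.*

(i) *For each entry $\psi$ of $\mathbf w\mathbf w'$ or $\mathbf we$, and every $I$,*
$$\Big|\sum_I\psi-nE\psi\mathbf 1_I\Big|\le C\big(\sqrt{m|I|\ln n}+\ln n\big). \tag{5.1}$$

(ii) *$H(I)=V(|I|)+o(1)$ for $|I|\le5$.*

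(iii) *For admissible $I$,*
$$H(I)=V(|I|)+\eta\int_I\chi_I\,dW-\eta^2Q(I)+O(h^{0.7}), \tag{5.2}$$
*and the fitted values satisfy $\sum_I(\hat Y-\mathbf w'\beta(u)+\zeta_I)^2\le C\ln n$. If $\nu=2$, then*
$$Q(I)=\frac{(\int_IdW)^2}{180|I|}+\frac{(\int_I(y-c_I)\,dW)^2}{15|I|^3}+\frac{|\int_Id\mathbf W_1|^2}{|I|}+O(h^{0.7}). \tag{5.3}$$

**Proof.** Bernstein's inequality on a grid of mesh $n^{-30}$ gives (5.1), since with the required probability no cell contains two observations. Summation by parts extends (5.1) to sums weighted by a function of $u$. The bound is then multiplied by the supremum plus the variation of the weight.

Let $\Pi$ be the least squares projection on $I$. The proof of Lemma 5.2 of LWZ, with a larger constant, gives $\sum_I(\Pi\epsilon)^2\le C\ln^2n$ for all $I$ with the required probability. If $m|I|\le\ln^2n$, then $I$ contains $O(\ln^2n)$ observations, and $e-\epsilon$ is bounded. Otherwise (5.1) shows that the Gram matrix, with $u$ rescaled to the width of $I$, has eigenvalues of order $m|I|$. In both cases $\sum_I(\Pi e)^2\le C\ln^2n$.

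For $|I|\le5$, Taylor's theorem gives on $I$

$$Y=(\text{a linear function of }\mathbf w,u)+\zeta_I+\mathbf w'\mathbf r(u)+e,$$

where $\mathbf r$ has supremum and variation $O(h^{\nu+1})$. With $\Xi=\zeta_I+\mathbf w'\mathbf r+e$, we have $S(I)=\sum_I\Xi^2-\sum_I(\Pi\Xi)^2$.

Suppose $|I|\ge1/\ln n$. Then $2\sum_I\zeta_Ie=\sqrt\gamma\int_I\chi_IdW$ exactly. By (5.1), each of the following holds with an error of at most $h$ times a power of $\ln n$.

* The terms containing $\mathbf r$ vanish.
* $\sum_I\zeta_I^2=\frac14\gamma b_\nu\int_I\chi_I^2=\gamma|I|^{2\nu+1}/(2\nu)$.
* $\Pi\zeta_I$ has Euclidean length zero. Here we use $\int_I\chi_I=0$, together with $E(\xi\mid u)=0$ if $\nu=1$ and $\int_I(y-c_I)\chi_I=0$ if $\nu=2$.
* $\sum_I(\Pi e)^2=Q(I)$, because $y$ is affine in $u$ up to a term with supremum and variation $O(h)$.

This proves (5.2), the statement about $\hat Y$, and (ii) for such $I$. If $|I|<1/\ln n$, then $\sum_I\zeta_I^2$, $\sum_I\zeta_Ie$ and $\sum_I(\Pi e)^2$ are all $o(\gamma)$, which gives (ii).

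When $\nu=2$, the functions $\rho$, $(y-c_I)\rho$ and the coordinates of $\boldsymbol\rho_1$ are orthogonal on $I$. Up to a relative error $O(h)$ they are a fixed invertible linear transform of $\mathbf z_I$. This gives (5.3). $\square$

We record some consequences of (5.1) and (5.2), valid on $\mathcal G$ for $r_1\le s\le2$. The increments of $W$ and $\mathbf W_1$ over distances at most $s$ are $O(\sqrt{s\ln n})$. On admissible intervals $Q=O(\ln n)$. Moving their end points by at most $s$ changes $Q$ by $O(\sqrt s\ln n)$ and $H$ by $O(\sqrt s)$.

**Lemma 5.2.** (i) *On $\mathcal G$, every partition minimizing $H$ on an interval of length at least $\Lambda$ has all its pieces of length $1+o(1)$, and so is stable.*

(ii) *With probability tending to 1, all pieces of $\hat P$ have length $1+o(1)$, and $\hat P$ is stable for the Poisson sample.*

**Proof.** (i) No piece is longer than 5. Otherwise we could cut off its first 5 units and halve them. This adds two pieces, while by Lemma 5.1(ii) it lowers $S/\gamma$ by more than 3.

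Fix a large $M_0$. Each piece lies in a run of pieces with total length between $M_0$ and $M_0+5$. Compare the run with a partition into equal pieces of length $1+O(1/M_0)$. This gives $\sum\{V(|I|)-o(1)\}\le C/M_0+o(1)$, summed over the run. Since $V\ge c$ on $[0,1/2]$, the run has boundedly many pieces. Hence each has $V(|I|)\le C/M_0+o(1)$, and $M_0$ is arbitrary.

(ii) First work with the actual sample. Let $P_0$ have $\lceil\lambda(1)\rceil$ equal pieces. By Lemma 5.1(ii), applied to $P_0$ and to the common refinement of $P_0$ and $\hat P$,

$$S(P_0)\le\sum e^2+C\gamma\lambda(1),\qquad S(\hat P)\ge\sum e^2-o(\gamma)\{\hat l+\lambda(1)\}.$$

Minimality of $MIC$ gives $S(\hat P)\le S(P_0)\{1+C\gamma\lambda(1)/n\}$. Thus $S(\hat P)=n\sigma^2+o_p(n^{0.6})$. Now use $\ln x\le x-1$ in (2.1). With probability tending to 1, every partition $P$ with $l\le L$ thresholds satisfies

$$H(P)\ge H(\hat P)-n^{-0.4}|l-\hat l|. \tag{5.4}$$

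Taking $P=P_0$ gives $\hat l\le C\lambda(1)=o(L)$. So the bound $L$ excludes none of the competitors used in (i) or in the definition of stability. The argument for (i) therefore applies to $\hat P$.

With probability tending to 1, the two samples differ by at most $\sqrt n\ln n$ observations. By Bernstein's inequality these contribute $O(n^{-1/4}\ln n)$ to $m^{-1/2}\sum_I\mathbf we$, uniformly for $|I|\le2$. By (5.2), the two versions of $H(I)$ differ by $O(h^{0.7})$ for admissible $I$. Summing over $O(h^{-0.01})$ pieces and using (5.4) proves stability. $\square$

To *shift* a sample $\mathcal D$ by $v$ is to add $v(\mathbf x)$ to each response. We write $\mathcal D+v$ for the result.

**Lemma 5.3.** *Let $v_0,v$ be functions of $\mathbf x$ with $\sup|v|\le\ln^{-2}n$. For an event $\mathcal A$, let $a=P(\mathcal D+v_0\in\mathcal A)$ and $a'=P(\mathcal D+v_0+v\in\mathcal A)$. Then $a'\le\sqrt a\exp(C\|v\|^2)$. If $\|v\|^2\le1/\ln n$, then also $a'\le Ca+n^{-10}$.*

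**Proof.** Let $Z=\ln\{f_\epsilon(\epsilon-\delta)/f_\epsilon(\epsilon)\}$, so that $Ee^Z=1$. For $j\ge2$,
$$e^{jZ}-1-j(e^Z-1)\le j^2Z^2e^{j|Z|}.$$
By Assumption 4.3, $Ee^{jZ}\le1+Cj^2\delta^2$ when $j|\delta|$ is small. So the likelihood ratio of the two Poisson samples has $j$th moment at most $\exp(Cj^2\|v\|^2)$. Hölder's inequality gives $a'\le a^{1-1/j}\exp(Cj\|v\|^2)$. Take $j=2$ for the first claim. For the second take $j=\ln n$, and treat $a\ge n^{-20}$ and $a<n^{-20}$ separately. $\square$

The next lemma says that a weighted random walk usually has a sharp minimum.

**Lemma 5.4.** *Let $B_0$ be a closed interval of length $2r_0$, and let $\omega,v_0$ be fixed functions of $\mathbf x$. Suppose that for some $\varsigma\ge\eta$ we have $|\omega|\le C\varsigma m^{-1/2}$ on $B_0$ and $\|\omega\mathbf 1_B\|\ge\varsigma|B|^{1/2}$ for all intervals $B\subset B_0$. Let $Z(t)$ be the sum of $\omega(e+v_0)$ over the observations in $B_0$ with $y\le t$, and let $t^*$ be its leftmost minimizer. With probability $1-O(1/\ln n)$,*

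$$Z(t)-Z(t^*)\ge\gamma^{-2}|t-t^*|^{1/2}\quad\text{for all } t\in B_0 \text{ with } |t-t^*|\ge r_1.$$

**Proof.** Let $s\in[r_1/4,r_0]$ be a power of 2, and cut $B_0$ into cells of length $s$. Since $ms\ge h^{-0.7}$, all cells satisfy

$$\sum_B\omega^2\ge\tfrac12\|\omega\mathbf 1_B\|^2 \tag{5.5}$$

outside an event of probability $o(1/n)$.

Let $\mathcal A_B$ be the event that $B$ is the first whole cell to the right of $t^*$, that (5.5) holds, and that the gap $\min_{t\ge\sup B}Z(t)-Z(t^*)$ is at most $2\gamma^{-2}\sqrt s$. Under (5.5), a failure with $2s\le t-t^*<4s$ implies some $\mathcal A_B$.

Put $v_B=5\gamma^{-2}\sqrt s\,\omega\mathbf 1_B/\|\omega\mathbf 1_B\|^2$. On $\mathcal A_B$, shifting by $jv_B$ with $j\ge1$ leaves $t^*$ in place. It increases the gap by $j$ times a number that depends only on the covariates and exceeds $2\gamma^{-2}\sqrt s$. Hence the sets $\mathcal A_B+jv_B$ are disjoint as $B$ and the integer $j$ vary.

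For $j\le\ln^2n$ we have $\|jv_B\|\le5j\gamma^{-3/2}\le5/\ln n$ and $\sup|jv_B|\le C(ms)^{-1/2}$. Lemma 5.3 gives $P(\mathcal A_B)\le CP(\mathcal A_B+jv_B)+n^{-10}$. Summing over $B$ and $j$ yields $\sum_BP(\mathcal A_B)\le C\ln^{-2}n$.

There are $O(\ln n)$ values of $s$. Points to the left of $t^*$ are treated in the same way, with $-v_B$ in place of $v_B$. $\square$

We now describe the favourable patterns. Put

$$k=\lceil\Lambda\gamma^{1/4}\rceil,\quad k_0=\lceil(\eta A)^{-1/2}\rceil,\quad k_1=\lceil\Lambda^{-4}\gamma^{1/4}\rceil,\quad k_2=\lceil\Lambda^3\rceil .$$

The *window* at $z$ is $[z-k,z+k]$, assumed to lie in $[0,\lambda(1)]$. When discussing a single window we take $z$ as the origin. Let $[y]$ be the integer nearest $y$, and let $\langle y\rangle=|y-[y]|$. For $I=(a,b]$ define

$$D(I)=(|I|-1)^2+\phi(a)+\phi(b),\qquad \phi(y)=\begin{cases}\eta A\langle y\rangle^{1/2},&\nu=1,\\ \eta A\langle y\rangle^{3/2}+(\eta A)^3\langle y\rangle^{1/2},&\nu=2.\end{cases}$$

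The window is *calibrated* if there is a function $U$ such that, for all admissible $I=(a,b]$ in the window,

$$c_1D(I)-\gamma^{-6}\le H(I)-U(b)+U(a)\le C_1D(I)+\gamma^{-6}, \tag{5.6}$$

and $U$ and $\eta W$ oscillate by at most $C_1\eta A$ on $I$. The constants $c_1,C_1$ are those produced in the proof of Proposition 5.1; the next two lemmas hold for any fixed choice. The terms in $U$ cancel when two partitions of the same interval are compared.

**Lemma 5.5.** *Let the window at 0 be calibrated, and let $P$ be a stable partition of an interval containing $[2-k,k-2]$. The knots of $P$ in $[-5/2,5/2]$ lie within $r_0$ of the integers, one near each integer.*

**Proof.** Let $D_s$ be the sum of $D(I)$ over the pieces contained in $[-s,s]$, so that $D_{k-2}\le Ck$. Fix a large $M_0$, and let $k/2\le s\le k-2$. By averaging, there are knots $a\in[-s,-s+M_0k_0]$ and $b\in[s-M_0k_0,s]$ with

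$$\phi(a)+\phi(b)\le CD_s/(M_0k_0).$$

Between $a$ and $b$ use the following competitor. Its first knots are $[a]+j+(a-[a])(1-j/k_0)$ for $0\le j\le k_0$. It then follows the integers, and it reaches $b$ in the same manner. The function $\phi(y)$ increases with $\langle y\rangle$, and $\langle y\rangle^2\le k_0^2\phi(y)$. So the competitor has $\sum D(I)\le Ck_0\{\phi(a)+\phi(b)\}\le CD_s/M_0$.

If $M_0$ is large enough, stability and (5.6) give $D_{s-M_0k_0}\le\frac12D_s+Ck\gamma^{-6}$. This can be iterated $c\Lambda^2$ times, so $D_4\le Ck\gamma^{-6}$. Since $\phi(y)\ge\eta^3\langle y\rangle^{1/2}$, the knots in question have $\langle y\rangle^{1/2}\le Ck\gamma^{-9/2}<\sqrt{r_0}$. The pieces have lengths in $[2/3,3/2]$, so there is one knot near each integer. $\square$

**Lemma 5.6.** *Let the windows at $z$ and $z'=z+2k+j+\theta$ be calibrated, where $j\in\{k_1-1,k_1\}$ and $0\le\theta\le1/k_2$. Suppose that $W$ oscillates by at most $A$ on each subinterval of length 2 of the gap between them. On $\mathcal G$, any stable partition covering both windows has exactly $2k+j$ pieces between its knots near $z$ and $z'$.*

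**Proof.** Adjust the two functions $U$ by constants and join them by a constant across the gap. Only $O(k_1)$ pieces fail to lie in one of the windows. For these, (5.2) gives $H(I)-U(b)+U(a)=V(|I|)+O(\eta A)$.

Compare with the partition that has the same two end knots, follows the unit lattices in the windows, and cuts the gap into $j$ equal pieces. By stability and (5.6), the given partition satisfies

$$\sum(|I|-1)^2\le C\big(k_2^{-2}k_1^{-1}+k_1\eta A+k\gamma^{-6}+\sqrt{r_0}\big)=o(1/k).$$

There are $O(k)$ terms, so $\sum(|I|-1)=o(1)$. The number of pieces is therefore the integer nearest $z'-z$. $\square$

Call $z$ a *renewal point* if its window is calibrated and there is a point $t^*$, within $r_0$ of $z$, with the following property. Every stable partition of a subinterval of the window containing $[z-k+2,z+k-2]$ has a knot within $r_1$ of $t^*$.

This event depends only on the data in the window. Stability passes to subpartitions, so the property extends to every stable partition covering the window.

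**Proposition 5.1.** *Each $z$ is a renewal point with probability at least $\pi_n=\exp(-\Lambda^7\gamma^{1/4})$.*

**Proof.** We shift the sample so that 0 becomes a renewal point, and then apply Lemma 5.3.

*Step 1: shifts.* With probability tending to 1, the unshifted process satisfies

$$|W(y)-W(y')|\le\Lambda\max(|y-y'|,r)^{1/2} \tag{5.7}$$

throughout the window, and so does $\mathbf W_1$. To see this, apply Bernstein's inequality on a grid of mesh $r/\ln^2n$, which has $e^{O(\Lambda)}$ points, and use (5.1) between grid points.

Let $\Phi$ be a continuous function on the window whose derivative has supremum and variation bounded by a power of $\ln n$. The shift $v=\rho\Phi'(y)/b_\nu$, set to zero outside the window, has $\|v\|^2=\int\Phi'^2/b_\nu$. By (5.1) it adds $\Phi$ to $W$, up to a constant and an error $O(h^{0.7})$, and it changes $\mathbf W_1$ by $O(h^{0.7})$. Shifts built from $\boldsymbol\rho_1$ act in the same way, with $W$ and $\mathbf W_1$ interchanged. Additive constants in these processes are immaterial.

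We shall use a fixed family $\mathcal N$ of at most $e^{Ck\Lambda}$ shifts, each with $\|v\|^2\le CkA^2\Lambda$. Since $\delta_0<2$, we have $kA^2\Lambda=o(\ln n)$. By Lemma 5.3, with probability tending to 1, all the shifted samples lie in $\mathcal G$. In Steps 2–4, $W$, $\mathbf W_1$, $Q$ and $H$ refer to the shifted sample, and $W_a$ means $W(a)$.

*Step 2: calibration when $\nu=1$.* Use the single shift given by $\Phi(y)=A\max(\langle y\rangle,r)^{1/2}$. Then

$$\int_I\chi_I\,d\Phi=\tfrac12|I|\{\Phi(a)+\Phi(b)\}-\int_I\Phi .$$

Let $F(I)=\eta\int_I\chi_I\,d(W-\Phi)-\eta^2Q(I)$. By (5.7) and $\eta\ln n\le1$, we have $F=O(\eta\Lambda)$. Moving the end points of $I$ by at most $s$ changes $F$ by $O(\eta\Lambda\max(s,r)^{1/2})$.

Put $U_0(y)=\sum_{-k\le j<[y]}F((j,j+1])$. If $[b]=[a]+1$, the last bound gives

$$F(I)-U_0(b)+U_0(a)=o(D(I)+\gamma^{-6}).$$

Otherwise $\langle a\rangle+\langle b\rangle+\big||I|-1\big|\ge1$, so $D(I)\ge c\eta A$ and the same conclusion holds. Now (5.2) gives (5.6) with $U=U_0-\eta\int\Phi$. The oscillation bounds are immediate.

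*Step 3: calibration when $\nu=2$.* Here the noiseless fit has, to first order, no jumps at its knots, and a finer construction is needed. Fix a continuous piecewise smooth function $g$ with $|g(s)|\le|s|^{1/2}$ and

$$g(s)=|s|^{1/2}\ \ (s\le10^{-6}),\qquad 0\le g\le10^{-3}\ \text{on }[10^{-6},1],$$
$$g\le0\ \text{on }[1,2],\qquad g(s)=-s^{1/2}\ \ (s\ge2).$$

Let $\Phi$ be the continuous function of period 1 that equals $\eta A^2g(y/(\eta A)^2)$ for $r\le|y|\le1/4$, is constant on $[-r,r]$, and is linear on $[1/4,3/4]$. Put $\vartheta=\frac2{45}\eta A^2$.

Fix a smooth unit step and a smooth bump of integral 1, both varying only on $[1/3,2/3]$. On each unit interval, add multiples of their translates to $\Phi$, and add multiples of the translated step to the coordinates of $\mathbf W_1$. Let the coefficients range over $r\mathbb Z\cap[-C\Lambda,C\Lambda]$. This defines $\mathcal N$.

Under (5.7) we can choose the coefficients from left to right so that, for every integer $j$,

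$$W(j)-\Phi(j)=O(r),\qquad \mathbf W_1(j)=O(r),\qquad \int_j^{j+1}W=\vartheta+O(r).$$

Then $W-\Phi$ and $\mathbf W_1$ are $O(\Lambda\max(\langle y\rangle,r)^{1/2})$. The function $\Gamma(y)=\int_{-k}^y(\vartheta-W)$ is $O(kr)$ at the integers.

Write $x=|I|=1+\Delta$. Integration by parts and (5.3) give

$$\int_I\chi_I\,dW=\frac{x^2}6(W_b-W_a)+x(\Gamma_a+\Gamma_b)-2\int_I\Gamma, \tag{5.8}$$

$$Q(I)=\frac{(W_b-W_a)^2+3\{W_a+W_b-2\vartheta+2(\Gamma_b-\Gamma_a)/x\}^2}{180x}+\frac{|\mathbf W_1(b)-\mathbf W_1(a)|^2}x+O(h^{0.7}). \tag{5.9}$$

Take $U(y)=\eta W(y)/6-2\eta\int^y\Gamma-\eta^2\vartheta^2y/15$. The oscillation bounds again hold. If $|\Delta|\ge\eta^{1/3}$, then $V(x)$ dominates all other terms, which are $O(\eta A)$, and (5.6) holds.

Suppose then that $|\Delta|<\eta^{1/3}$. This implies $|\Delta|\le\langle a\rangle+\langle b\rangle$. We omit additive errors $o(\gamma^{-6})$. Since $(\eta A)^2\langle y\rangle\le\phi(y)$, each of $\eta|\Gamma|$, $\eta^2W^2$ and $\eta^2\vartheta|W|$ is $O(\phi)$. Each of $\eta^2|\mathbf W_1|^2$, $\eta^2A|\Gamma|$ and $\eta^2\vartheta^2\langle y\rangle$ is $o(\phi)$. Hence

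$$\begin{aligned}H(I)-U(b)+U(a)={}&\tfrac52\Delta^2+\tfrac13\eta\Delta(W_b-W_a)+\eta(\Gamma_a+\Gamma_b)\\&+\frac{\eta^2}{180}\{12\vartheta(W_a+W_b)-(W_b-W_a)^2-3(W_a+W_b)^2\}+o(D(I)).\end{aligned}$$

This gives the upper bound in (5.6). For the lower bound use

$$\tfrac13\eta\Delta(W_b-W_a)\ge-2\Delta^2-\tfrac{2.5}{180}\eta^2(W_b-W_a)^2,$$
$$3.5(W_b-W_a)^2+3(W_a+W_b)^2\le7(W_a^2+W_b^2).$$

The expansion is therefore at least $\frac12\Delta^2+G(a)+G(b)-o(D(I))$, where

$$G=\eta\Gamma+\frac{\eta^2}{180}(12\vartheta W-7W^2).$$

It remains to show that $G\ge c\phi$. If $\langle y\rangle\ge1/4$, then $\Gamma\ge A/12-O(\Lambda)$, which suffices. Otherwise write $y=[y]+(\eta A)^2s$. Then $\phi=(\eta A)^4(|s|^{3/2}+|s|^{1/2})$ and $G=(\eta A)^4G_0(s)+o(\phi)$, where

$$G_0(s)=\tfrac2{45}s-\int_0^sg+\tfrac2{675}g(s)-\tfrac7{180}g(s)^2.$$

For $s<0$,

$$G_0(s)=\tfrac23|s|^{3/2}+\tfrac2{675}|s|^{1/2}-\tfrac{15}{180}|s|.$$

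By the inequality of arithmetic and geometric means, the first two terms sum to at least $\frac{16}{180}|s|$. So $G_0$ is at least one sixteenth of their sum.

For $s>0$ we have $g^2\le s$ and $g\le10^{-3}$, so

$$G_0(s)\ge\big(\tfrac1{180}-\tfrac1{1000}\big)s+\int_0^s\max(-g,0)+\tfrac2{675}g(s).$$

On $(0,1]$ this is at least $c\sqrt s$, because $g\ge0$ there and $g=\sqrt s$ near 0. On $[1,\infty)$ it is at least $cs^{3/2}$, because $g\ge-s$, $\frac1{180}-\frac1{1000}>\frac2{675}$, and $g=-\sqrt s$ beyond 2. Thus the window is calibrated.

*Step 4: the central knot.* By Lemma 5.5, a stable partition has consecutive knots $a,t,b$ within $r_0$ of $-1,0,1$. Put $B_0=[-r_0,r_0]$ and $H_{ab}(t)=H((a,t])+H((t,b])$. We claim that, uniformly in $a,b$ and in $t,t'\in B_0$ with $|t-t'|\ge r_1$,

$$H_{ab}(t)-H_{ab}(t')=\eta^2\{Z(t)-Z(t')\}+O\big(\sqrt{r_0|t-t'|}+h^{0.7}\big). \tag{5.10}$$

Here $Z$ is as in Lemma 5.4, $v_0$ is the shift, and $\omega$ does not depend on $a,b$. Terms of order $|t-t'|$ can be absorbed in the error, since $|t-t'|\le2r_0$.

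Suppose $\nu=2$. At $a$, $t$ and $b$, the processes $W$, $\Gamma$ and $\mathbf W_1$ are $O(A\sqrt{r_0})$, and the two lengths are $1+O(r_0)$. By (5.8) and (5.9), the derivative of $H_{ab}$ with respect to the value $W_t$ is $\frac{24}{180}\eta^2\vartheta+O(\eta\sqrt{r_0})$. Its derivative with respect to $\mathbf W_1(t)$ is $O(\eta\sqrt{r_0})$. Its remaining dependence on $t$ is Lipschitz. The increments of $W$ and $\mathbf W_1$ are $O(\sqrt{|t-t'|\ln n})$, so (5.10) holds with $\omega=2\vartheta\rho/15$. Lemma 5.4 applies with $\varsigma\asymp\vartheta$. All shifts in $\mathcal N$ agree on $B_0$, so $Z$ does not depend on the chosen coefficients.

Suppose $\nu=1$. The integrals in (5.2) contribute $\frac12\eta(b-a)(W_t-W_{t'})+O(|t-t'|)$. Expand the two quadratic forms $Q$ to first order in the sums over the observations between $t'$ and $t$. The remainder is $O(|t-t'|\ln n)$. In the linear terms, replace the two pieces by $I_1=(-1,-r_0)$ and $I_2=(r_0,1]$. By (5.1) this causes an error $O(\sqrt{r_0|t-t'|}\ln n)$. Thus (5.10) holds with

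$$\omega=\sqrt\gamma\,\rho-2\mathbf s_{I_1}'\Sigma_{I_1}^{-1}\mathbf z_{I_1}+2\mathbf s_{I_2}'\Sigma_{I_2}^{-1}\mathbf z_{I_2}.$$

This function is determined by the data outside $B_0$. With probability tending to 1, its last two terms are $O(\sqrt{(\ln n)/m})$. So Lemma 5.4 applies conditionally on those data, with $\varsigma=\sqrt\gamma$.

In both cases, on the event of Lemma 5.4, suppose that $|t-t^*|\ge r_1$. Moving $t$ to $t^*$ would lower $H$ by at least

$$(\gamma^{-3}-C\gamma^{-4})h^{0.6}-Ch^{0.7}>h^{0.65}.$$

This contradicts stability, so 0 is a renewal point of the shifted sample.

*Step 5: removing the shift.* With probability at least $1/2$, some shift in $\mathcal N$ makes 0 a renewal point. Hence one fixed shift does so with probability at least $1/(2|\mathcal N|)$. By Lemma 5.3, the probability without any shift is at least $\exp(-CkA^2\Lambda)\ge\pi_n$. $\square$

A renewal point fixes a knot only to within $r_1$. The next lemma shows that so small an uncertainty rarely affects the number of pieces. Call an interval $J$ *ambiguous* if it has two admissible partitions with different numbers of pieces, each with $H$ within $h^{0.58}$ of the minimum over admissible partitions.

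**Lemma 5.7.** *A fixed interval $J$ with $|J|\ge1$ is ambiguous with probability at most $|J|h^{0.57}$.*

**Proof.** Suppose the admissible partition $P$ has more pieces than $P'$. Then two consecutive pieces of $P$ have their midpoints in one piece $I'$ of $P'$. One of the two, say $I$, has $|c_I-c_{I'}|\ge1/4$ and $|I\cap I'|\ge1/4$. On $I\cap I'$, the difference $\chi_I-\chi_{I'}$ is a constant of modulus at least $1/4$ if $\nu=1$. If $\nu=2$, it is linear with slope of modulus at least $1/2$.

Cut $J$ into cells of length $1/12$. Some cell $B\subset I\cap I'$ then has $|\int_B(\chi_I-\chi_{I'})|\ge c$. Put $v=\rho\mathbf 1_B$. By Lemma 5.1, on $\mathcal G$ the two fits satisfy

$$\Big|\sum v(\hat Y_P-\hat Y_{P'})\Big|\ge c\sqrt\gamma. \tag{5.11}$$

Let $\mathcal A_B$ be the part of $\mathcal G$ on which two admissible partitions within $h^{0.58}$ of the minimum satisfy (5.11). It suffices to bound $P(\mathcal A_B)$.

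Consider

$$F(t)=\max\Big\{\sum_J\big(2(Y+tv)\tilde Y-\tilde Y^2\big)-\gamma\,(\text{number of pieces})\Big\}-2t\sum v\,\mathbf w'\beta(u),$$

where the maximum is over admissible partitions of $J$ and piecewise linear functions $\tilde Y$ on them. The function $F$ is convex, and the maximizers are the optimal admissible fits to $\mathcal D+tv$.

Put $\delta=\gamma h^{0.58}$, and suppose that $\mathcal D+tv\in\mathcal A_B$. By Lemma 5.1(iii), the one-sided slopes of $F$ at $t$ are $O(\sqrt\gamma)$. Using the two fits in (5.11) at $t\pm\delta$ gives

$$F(t+\delta)+F(t-\delta)-2F(t)\ge2c\sqrt\gamma\,\delta-2\delta\ge c\sqrt\gamma\,\delta.$$

By convexity, $\mathcal D+j\delta v\in\mathcal A_B$ for at most $C$ integers $j$.

For $1\le j\le1/(\delta\ln n)$, Lemma 5.3 gives $P(\mathcal A_B)\le CP(\mathcal D+j\delta v\in\mathcal A_B)+n^{-10}$. Summing over $j$ yields $P(\mathcal A_B)\le C\delta\ln n$. Sum over the cells and add $P(\mathcal G^c)$. $\square$

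We can now replace the global minimization by a sum of local terms. Put

$$T_0=2k+k_1,\qquad T=k_2T_0,\qquad R=T\pi_n^{-1}\ln^2n.$$

Since $\delta_0<2$, both $R$ and $\pi_n^{-k_2}$ are $n^{o(1)}$. The *sites* are the points $z_i=iT$ whose windows lie in $[0,\lambda(1)]$. For $i<i'$ let $J_{ii'}=(z_i-k,z_{i'}+k]$. Let $P_{ii'}$ minimize $H$ over admissible partitions of $J_{ii'}$, with ties broken by a fixed rule using only the data there. On $\mathcal G$ it is stable, by Lemma 5.2(i).

Suppose that $z_i$ is a renewal point and that the next site which is a renewal point, $z_{i'}$, lies within distance $R$. Then let $X_i$ be the number of knots of $P_{ii'}$ in $(z_i+\frac12,z_{i'}+\frac12]$. Otherwise let $X_i=0$. The $X_i$ are $R$-dependent, and $0\le X_i\le CR$. Put

$$\tilde K(x)=\sum_{z_i\le\lambda(x)}X_i.$$

**Proposition 5.2.** (i) $\sup_x|\hat K(x)-\tilde K(x)|=O_p(h^{-0.45})$.

(ii) *The sum of any $j\ge2$ consecutive $X_i$ has variance $j\,n^{o(1)}$, uniformly.*

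**Proof.** (i) The windows of the sites are disjoint. By Proposition 5.1, with probability tending to 1, every interval of length $R$ contains a site that is a renewal point. Assume this, and also that $\mathcal G$ holds and $\hat P$ is stable.

Let $z_i,z_{i'}$ be consecutive such sites. Both $\hat P$ and $P_{ii'}$ have knots within $r_1$ of the two points $t^*$. Moving a knot by $2r_1$ changes $H$ by $O(h^{0.6})$. So, by stability of $\hat P$, its part between these knots exceeds the corresponding part of $P_{ii'}$ in $H$ by at most $Ch^{0.6}$. Substitute the former for the latter, adjusting the two end knots. This gives an admissible partition of $J_{ii'}$ within $h^{0.58}$ of the minimum. Hence $\hat P$ has exactly $X_i$ knots in $(z_i+\frac12,z_{i'}+\frac12]$ unless $J_{ii'}$ is ambiguous.

Therefore $\sup_x|\hat K(x)-\tilde K(x)|\le CR(1+N_a)$, where $N_a$ counts the ambiguous $J_{ii'}$ among all pairs of sites at most $R$ apart. By Lemma 5.7, $EN_a\le Ch^{-1}R^2h^{0.57}$. This proves (i).

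(ii) The upper bound $CjR^3$ follows from $R$-dependence.

For the lower bound, let $\mathcal F$ be generated by the data in the windows of the sites. It determines which sites are renewal points. Given $\mathcal F$, the $X_i$ depend on disjoint sets of the remaining data, so they are conditionally independent. The variance of their sum is thus at least $\sum E\,\mathrm{Var}(X_i\mid\mathcal F)$.

Fix a site $z_i$ other than the last. For $\theta\in\{0,1/k_2\}$, consider the auxiliary points $z_i+t(T_0+\theta)$, $t=1,\ldots,k_2-1$. Let $\mathcal E_\theta$ be the event that their windows are all calibrated and that the oscillation condition of Lemma 5.6 holds in all $k_2$ gaps between $z_i$ and $z_{i+1}$. This event is independent of $\mathcal F$. By Proposition 5.1 and the argument for (5.7), its probability is at least $\frac12\pi_n^{k_2-1}$.

Suppose that $z_i$ and $z_{i+1}$ are renewal points and that $\mathcal G$ holds. On $\mathcal E_0$ all spacings equal $T_0$, and Lemma 5.6 gives $X_i=T$. On $\mathcal E_{1/k_2}$ the last spacing is $T_0-1+1/k_2$ and the others are $T_0+1/k_2$, so $X_i=T-1$.

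Let $X_i'$ be a conditionally independent copy of $X_i$ given $\mathcal F$. Then

$$E\,\mathrm{Var}(X_i\mid\mathcal F)\ge\tfrac12P(X_i=T,\ X_i'=T-1)\ge\tfrac18\pi_n^{2k_2}-n^{-20}=n^{-o(1)}.\qquad\square$$

**Proof of Theorem 4.1.** We use Theorem 2.6 of Chen and Shao (2004). If $Z_i$ are $j$-dependent with mean zero and $\mathrm{Var}\sum Z_i=1$, then the Kolmogorov distance from $\sum Z_i$ to $N(0,1)$ is at most $75(10j+1)^2\sum E|Z_i|^3$.

Let $\mu_n(x)=E\tilde K(x)$ and $s_n^2(x)=\mathrm{Var}\,\tilde K(x)$. By Proposition 5.2(ii), $s_n^2(x)=h^{-1}n^{o(1)}$, uniformly for $x$ bounded away from 0. The Kolmogorov distance for the standardized $\tilde K(x)$ is at most $CR^5h^{-1}/s_n^3(x)=h^{1/2}n^{o(1)}$. The error in Proposition 5.2(i) is $o_p(s_n(x))$. Thus

$$\frac{\hat K(x_n)-\mu_n(x_n)}{s_n(x_n)}\xrightarrow{d}N(0,1)\quad\text{whenever }\liminf x_n>0. \tag{5.12}$$

By Lemma 5.2(ii), $\hat K(x)/\lambda(x)\to1$ in probability for each $x>0$. Hence $\mu_n(x)\sim\lambda(x)$. Taking $x_n=1$ proves the first assertion.

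Sums of the $X_i$ over disjoint intervals have covariances $O(R^4)$, which are negligible compared with their variances. The same normal approximation applies to every fixed nonzero linear combination of the standardized sums. This proves the second assertion. $\square$

**Proof of Theorem 4.2.** The first assertion is Lemma 5.2(ii).

The function $\mu_n(\cdot)$ is nondecreasing, with jumps $O(R)$. So there are $\tau_n$ with $|\mu_n(\tau_n)-j_n|\le CR$. Since $\mu_n(x)\sim\lambda(x)$ for each $x>0$, we have $\tau_n\to\tau$. All pieces have length $1+o_p(1)$, so

$$\lambda(\hat\tau_{j_n})-\lambda(\tau_n)=\{1+o_p(1)\}\{j_n-\hat K(\tau_n)\}+O_p(1).$$

By (5.12), the right side divided by $s_n(\tau_n)$ converges to $N(0,1)$. In particular $\hat\tau_{j_n}\to\tau$ in probability. The left side is therefore $\{1+o_p(1)\}\dot\lambda(\tau)(\hat\tau_{j_n}-\tau_n)$. Take $a_n=s_n(\tau_n)/\dot\lambda(\tau)=h^{1/2}n^{o(1)}$. $\square$

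## 6. Concluding Remarks

Theorems 4.1 and 4.2 give the two distributions that LWZ left open, in the approximation setting that motivates their method and under the conditions of Section 4. The local density of the fitted thresholds is reproducible and is given by (2.2). Their exact number is not reproducible, and the position of the $j$th threshold is uncertain by many pieces. Standard errors taken from the theory of exactly segmented models do not describe this variation.

The scales have been determined only up to a factor $n^{o(1)}$, and the centring constants are explicit only to first order. Approximating them well enough for inference at practical sample sizes is a separate problem. The restriction $\delta_0<2$ comes from the probability $\exp(-\gamma^{1/4+o(1)})$ of our renewal pattern, and a more probable pattern would relax it. We have not treated zeros of $\kappa$, unbounded covariates, correlated errors, or partitions in more than one variable.
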